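\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,booktabs}

\newtheorem{myDef}{Definition}
\newtheorem{myTheo}{Theorem}
\newtheorem{myRem}{Remark}
\newtheorem{myLem}{Lemma}
\newtheorem{myCor}{Corollary}
\newtheorem{myAss}{Assumption}
\newcommand{\Hinf}{\mathcal{H}_{\infty}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}

\begin{document}

\title{Vehicle Platooning over Norm-Bounded Uncertain Links: Optimal Robust H-infinity Performance and the Pinned 4-Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the smallest worst-case $\mathcal{L}_2$ gain $\gamma^*$, from disturbances to position errors, that feedback can achieve in a platoon with an arbitrary undirected topology connected to the leader. The vehicles have third-order dynamics with an actuator delay $\delta>0$, the controller measures relative positions only, and each link is an unknown causal operator of $\mathcal{L}_2$ gain at most one. In this model $\gamma^*$ is given exactly by a convex program built from the graph and one single-vehicle inequality. No centralized nonlinear controller does better, and decentralized linear controllers come arbitrarily close. Up to factors that depend only on the vehicle, $\gamma^*$ equals $\mu^{-1/2}$, where $\mu$ is the principal eigenvalue of a pinned 4-Laplacian. The customary design objective, the least eigenvalue of the pinned Laplacian, can rank two topologies wrongly by a power of the platoon size. The law $\mu^{-1/2}$ also holds for a peak gain under arbitrary time-varying link delays. When the links are ideal or have constant delays, bounded non-identical static gains give an $\mathcal{L}_2$ gain of at most this order. Finally, we find the best topology, up to constant factors, for a given communication range and number of leader links.
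\end{abstract}

\begin{IEEEkeywords}
Platoon control, imperfect communication, non-identical controllers, distributed $\Hinf$ control, graph $p$-Laplacian, topology design.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{} platoon designer chooses who listens to whom and how each vehicle reacts to what it hears. The two choices are hard to separate, since a topology that performs poorly with one controller may perform well with another. To judge the topology itself, one needs the best disturbance rejection that any controller can obtain on it, over links that are not perfect.

Zheng \emph{et al.} (2018) studied arbitrary undirected topologies with identical static gains and perfect links \cite{zheng}. They bounded the $\Hinf$ gain from below by $1/(k_p\lambda_{\min})$, where $k_p$ is the position gain and $\lambda_{\min}$ is the least eigenvalue of the pinned Laplacian. They also reduced the synthesis to a problem of single-vehicle size and proposed selecting the topology by maximizing $\lambda_{\min}$. They left two questions open: what imperfect communication does to robustness, and what non-identical controllers can gain.

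Most other results concern chains. Seiler \emph{et al.} (2004) showed that identical linear predecessor-following controllers amplify disturbances exponentially \cite{seiler}. Hao and Barooah (2013) found a gain of order $N^3$ for a symmetric bidirectional chain of $N$ double integrators \cite{hao}. Herman \emph{et al.} (2017) improved the scaling in a chain by asymmetric velocity coupling, and named general graphs and the $\Hinf$ norm as open directions \cite{herman}. Pates (2024) used non-identical controllers to remove the exponential amplification of a disturbance at the head of a chain \cite{pates}. Farnam and Sarlette (2018) ruled out string stability for identical nonlinear sampled controllers with relative measurements \cite{farnam}. For first-order agents, Pirani \emph{et al.} (2018) showed that orienting a tree away from its leader replaces the $\Hinf$ norm by its square root \cite{pirani}. On general graphs, M\"unz \emph{et al.} (2010) gave conditions for consensus under unknown delays \cite{munz}, and Langbort \emph{et al.} (2004) gave matrix inequalities for distributed design that accommodate non-ideal interconnections \cite{langbort}. To our knowledge, the optimal gain of vehicles with two integrators has not been identified on general graphs.

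This paper treats the two questions of \cite{zheng} together. We assume an actuator delay $\delta>0$, relative position measurements, and links that are unknown causal operators of gain at most one. The contributions are the following.
\begin{enumerate}
\item We find the optimal worst-case gain $\gamma^*$ exactly on every topology (Theorems~\ref{th:lower} and~\ref{th:synthesis}). The lower bound covers centralized, nonlinear and time-varying controllers. It is approached by letting each vehicle apply one scalar linear controller to a weighted average of its relative errors. Thus a decomposition into single-vehicle problems loses nothing.
\item We prove that $\gamma^*$ has the order $\mu^{-1/2}$, where $\mu$ is a pinned 4-Laplacian eigenvalue, with constants independent of the graph. For the bidirectional chain, $\gamma^*\sim16\delta^2N^2/(9\pi^2)$. A controller that adds its relative errors with equal weights, as in \cite{zheng}, has gain at least of order $\lambda_{\min}^{-2}$, which is $N^4$ on that chain. The law $\mu^{-1/2}$ persists for a peak gain when the links are restricted to time-varying delays (Theorem~\ref{th:peak}).
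\item For ideal or constantly delayed links, bounded non-identical static gains achieve a gain $\mathcal{O}(\mu^{-1/2})$ (Theorem~\ref{th:static}). This result allows $\delta=0$, so it applies to the model of \cite{zheng}. On a binary tree with one pinned follower it gives order $\sqrt N$, whereas bounded identical gains give at least order $N$.
\item With range $h$ and $\Omega$ pinned followers, the least $\gamma^*$ over all topologies has the order $\sqrt{N/\Omega}+(N/(h\Omega))^2$. Equal mini-platoons with only $N$ links attain this order (Theorem~\ref{th:topology}).
\end{enumerate}
The general lower bounds use the link uncertainty. With ideal links our upper bounds remain valid, but we do not claim that they are then optimal on every graph.

Section~\ref{sec:problem} gives the model. Section~\ref{sec:analysis} proves the lower bound and the scaling law. Section~\ref{sec:synthesis} constructs controllers and topologies. Examples follow in Section~\ref{sec:examples}, and Section~\ref{sec:conclusion} concludes.

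\emph{Notations}: We write $\|x\|_T$ for the norm of $x$ in $\mathcal{L}_2(-\infty,T)$, and $\|x\|$ when $T=\infty$. The space $\mathcal{L}_{2e}$ consists of signals that vanish for $t<0$ and have $\|x\|_T<\infty$ for all finite $T$. The Hardy spaces of the right half-plane are $\mathcal{H}_2$ and $\Hinf$, and $H^3$ is the Sobolev space with three square-integrable derivatives. Also, $x_+=\max\{x,0\}$.

\section{Problem Statement}\label{sec:problem}

\subsection{Vehicle Longitudinal Dynamics}

The leader, indexed by $0$, moves at constant speed. Followers $1,\dots,N$ should keep fixed distances behind it. Let $p_i$ be the position tracking error of vehicle $i$, so that $p_0\equiv0$. With $D=\tau\frac{d^3}{dt^3}+\frac{d^2}{dt^2}$, the dynamics are
\begin{equation}\label{eq:vehicle}
Dp_i(t)=u_i(t-\delta)+w_i(t),\qquad i=1,\dots,N,
\end{equation}
where $\tau>0$ is the powertrain lag, $u_i$ is the control and $w_i$ is the disturbance. Initial errors are zero. This is the vehicle of \cite{zheng} with the actuator delay used, for example, in \cite{ploeg}. We take $\delta>0$ except in Theorem~\ref{th:static}, and we also write $D(s)=\tau s^3+s^2$.

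\subsection{Model of Communication Topology}

The followers form an undirected graph with Laplacian $\mathcal{L}$. The diagonal zero-one matrix $\mathcal{P}$ marks the pinned followers, which hear the leader. The set $\I_i$ contains the neighbors of follower $i$, including $0$ if $i$ is pinned. We write $\lambda_{\min}$ for the least eigenvalue of $\mathcal{L}+\mathcal{P}$. The bidirectional (BD) topology is the path $1,\dots,N$ with only follower $1$ pinned.

\begin{myAss}\label{as:tree}
Every follower is joined to the leader by a path.
\end{myAss}

This assumption holds throughout. For $j\in\I_i$, the link from $j$ to $i$ produces $r_{ij}=\Delta_{ij}p_j$, and follower $i$ measures
\begin{equation}\label{eq:error}
e_{ij}=p_i-r_{ij}.
\end{equation}

\begin{myDef}
A link is \emph{admissible} if $\Delta_{ij}$ is a causal map on $\mathcal{L}_{2e}$ with $\|\Delta_{ij}x\|_T\le\|x\|_T$ for all $x$ and $T$.
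\end{myDef}

Examples are ideal links, constant delays of any length, lost packets replaced by zero tracking error, fading, and quantizers that round toward zero. The two directions of an edge may behave differently. Note that $r_{i0}=0$.

\subsection{Controllers and Closed-loop Dynamics}

A \emph{controller} $K$ is any causal map from the collection of all $e_{ij}\in\mathcal{L}_{2e}$ to the inputs $u_1,\dots,u_N\in\mathcal{L}_{2e}$. It is \emph{decentralized} if $u_i$ depends only on $(e_{ij})_{j\in\I_i}$. It may be designed for the given graph, but \eqref{eq:error} is its only online information. In particular, it has no absolute measurements, time stamps or separately transmitted velocities.

Since $\delta>0$, the closed loop has a unique solution, obtained successively on intervals of length $\delta$. We set $Y=[p_1,\dots,p_N]^T$ and $W=[w_1,\dots,w_N]^T$.

\section{Robustness Analysis of Platoons with Uncertain Links}\label{sec:analysis}

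\subsection{Robustness Measure and Two Graph Quantities}

\begin{myDef}
The \emph{robust $\gamma$-gain} $\gamma(K)$ is the least $\gamma$ such that $\|Y\|\le\gamma\|W\|$ for all $W\in\mathcal{L}_2$ and all admissible links. It is $\infty$ if there is no such $\gamma$. We put $\gamma^*=\inf_K\gamma(K)$.
\end{myDef}

\begin{myDef}
For $g\in[0,\infty)^N$, set $g_0=0$ and $|\nabla g|_i=\max_{j\in\I_i}(g_i-g_j)_+$. The \emph{pinned 4-Laplacian eigenvalue} is
\begin{equation}\label{eq:mu}
\mu=\min_{g\ne0}\frac{\sum_i|\nabla g|_i^4}{\sum_i g_i^4}.
\end{equation}
\end{myDef}

Assumption~\ref{as:tree} gives $\mu>0$. The usual graph 4-Laplacian \cite{buhler} sums $(g_i-g_j)^4$ over all edges, which changes \eqref{eq:mu} by at most the factor $d_{\max}=\max_i|\I_i|$. Taking the largest difference at each vertex, as in \cite{bobkov}, makes our constants independent of the degrees.

The exact optimum requires a description of one vehicle. Let $\cQ$ be the space of real $q\in H^3(-\infty,\delta)$ that vanish before some finite time, and put
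\[
Q_1(q)=\|q\|_0^2,\quad Q_2(q)=\|Dq\|_\delta^2,\quad Q_3(q)=\|q\|_\delta^2.
\]
One may think of $q$ as a motion that is hidden from the controller until time $0$, and hence unopposed until time $\delta$. Let $\cS$ be the convex set of $(\alpha,\beta)\in(0,\infty)^2$ such that
\begin{equation}\label{eq:S}
Q_3(q)\le\alpha Q_1(q)+\beta Q_2(q)\quad\text{for all }q\in\cQ.
\end{equation}
By density, \eqref{eq:S} extends to all real or complex $q\in H^3(-\infty,\delta)$. For $A,X\ge0$ define
\[
\Psi(A,X)=\inf_{(\alpha,\beta)\in\cS}(\alpha A+\beta X).
\]
This function is nondecreasing, concave and positively homogeneous, and therefore superadditive. Define $\Gamma\ge0$ by the convex program
\begin{equation}\label{eq:Gamma}
\begin{aligned}
\Gamma^2=\max_{E,X\in[0,\infty)^N}\ &\textstyle\sum_iE_i\\
\text{s.t.}\quad&E_i\le\Psi(E_j,X_i),\quad j\in\I_i,\\
&\textstyle\sum_iX_i\le1,
\end{aligned}
\end{equation}
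with $E_0=0$. The same definitions apply to any nonempty convex subset of $(0,\infty)^2$ in place of $\cS$. The value is finite by Assumption~\ref{as:tree}.

\subsection{Lower Bound and Scaling Trend}

We need five lemmas. The first is classical.

\begin{myLem}\label{lem:brickman}\cite{brickman}
The image of the unit sphere of $\mathbb{R}^n$, $n\ge3$, under a pair of real quadratic forms is convex.
\end{myLem}

\begin{myLem}\label{lem:model}
For $c>0$, let $\cS_c$ consist of the pairs with $\alpha\ge(1-\rho)^{-3}$ and $\beta\ge c^4\rho^{-3}$ for some $\rho\in(0,1)$. This set is convex, and the corresponding $\Psi$ and $\Gamma$ are
\[
\Psi_c(A,X)=(A^{1/4}+cX^{1/4})^4,\qquad \Gamma_c=c^2/\sqrt\mu.
\]
\end{myLem}
\begin{IEEEproof}
The set is described by the convex inequality $\alpha^{-1/3}+(c^4/\beta)^{1/3}\le1$. Minimizing over $\rho$ gives $\Psi_c$. With $E_i=g_i^4$, the edge constraints in \eqref{eq:Gamma} become $c^4X_i\ge|\nabla g|_i^4$. Hence $\Gamma_c^2=c^4/\mu$.
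\end{IEEEproof}

Define positive constants $c_-$ and $c_+$ by
\begin{equation}\label{eq:constants}
c_-^2=\frac{\delta^3}{16(\delta+\tau)},\qquad c_+^2=\frac{2\delta^2}{3\sqrt3}.
\end{equation}

\begin{myLem}\label{lem:single}
We have $\cS_{c_+}\subseteq\cS$ and $\Psi_{c_-}\le\Psi\le\Psi_{c_+}$.
\end{myLem}
\begin{IEEEproof}
Let $q\in\cQ$, $t\le\delta$ and $\varepsilon>0$. Integration by parts gives
\begin{equation}\label{eq:lag}
\|Dq\|_t^2=\tau^2\|q'''\|_t^2+\|q''\|_t^2+\tau q''(t)^2
\end{equation}
and
\begin{multline*}
\|q''-\sqrt2\varepsilon q'+\varepsilon^2q\|_t^2=\|q''\|_t^2+\varepsilon^4\|q\|_t^2\\
-\sqrt2\varepsilon\Big(q'(t)-\frac{\varepsilon q(t)}{\sqrt2}\Big)^2-\frac{\varepsilon^3q(t)^2}{\sqrt2}.
\end{multline*}
Therefore $q(t)^2\le\sqrt2(\varepsilon\|q\|_t^2+\varepsilon^{-3}Q_2)$. Put $A(t)=\|q\|_t^2$ and minimize over $\varepsilon$ to get
\[
A'(t)\le4\sqrt2\,3^{-3/4}A(t)^{3/4}Q_2^{1/4}.
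\]
Integrating over $[0,\delta]$ yields $Q_3^{1/4}\le Q_1^{1/4}+c_+Q_2^{1/4}$. By Lemma~\ref{lem:model}, $\cS_{c_+}\subseteq\cS$ and $\Psi\le\Psi_{c_+}$.

For the other bound, use the cubic signals
\begin{equation}\label{eq:cubic}
q(t)=k(t+b)_+^3,\qquad k>0,\ b\ge0.
\end{equation}
With $B=b+\delta$, we have $Q_1=k^2b^7/7$, $Q_3=k^2B^7/7$ and $Q_2\le36k^2B(B+\tau)^2$. Since $B^{7/4}-b^{7/4}\ge\delta B^{3/4}$,
\begin{equation}\label{eq:cubicbound}
\frac{Q_3^{1/4}-Q_1^{1/4}}{Q_2^{1/4}}\ge\frac{\delta}{252^{1/4}}\sqrt{\frac{B}{B+\tau}}\ge c_-.
\end{equation}
As $k$ and $b$ vary, $(Q_1,Q_2)$ takes every value $(A,X)$ with $A\ge0$ and $X>0$. Thus $\alpha A+\beta X\ge\Psi_{c_-}(A,X)$ for each $(\alpha,\beta)\in\cS$. The case $X=0$ follows by a limit.
\end{IEEEproof}

\begin{myLem}\label{lem:attain}
If $A\ge0$, $X>0$ and $0<E<\Psi(A,X)$, then some $q\in\cQ$ has $Q_1\le A$, $Q_2\le X$ and $Q_3=E$.
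\end{myLem}
\begin{IEEEproof}
Suppose first that $A>0$. Apply Lemma~\ref{lem:brickman} to three-dimensional subspaces of $\cQ$, with squared norm $Q_3$. It shows that $\{(Q_1,Q_2):Q_3=E\}$ is convex. If this set misses $(-\infty,A]\times(-\infty,X]$, separation gives $\alpha,\beta\ge0$, not both zero, with $\alpha Q_1+\beta Q_2\ge\alpha A+\beta X$ on it. Scale them so that $\alpha A+\beta X=E$. Then $(\alpha+\eta,\beta+\eta)\in\cS$ for all $\eta>0$. Hence $\Psi(A,X)\le E$, a contradiction.

For $A=0$, let $\beta_0$ be the supremum of $Q_3/Q_2$ over nonzero $q\in\cQ$ with $Q_1=0$. It suffices to show that $\Psi(0,X)\le\beta_0X$. On $(0,\delta)$, any $q\in\cQ$ is the sum of the zero-state response to $Dq$ and the free response from $z=(q,q',q'')(0)$. Thus, for a constant $C$,
\[
\|q\|_{\mathcal{L}_2(0,\delta)}\le\sqrt{\beta_0Q_2}+C|z|.
\]
For each $\eta>0$, the Sobolev trace inequality with time rescaled gives $|z|\le\eta\|q'''\|_0+C_\eta\|q\|_0$. By \eqref{eq:lag}, $\tau\|q'''\|_0\le\sqrt{Q_2}$. So for every $\beta>\beta_0$, \eqref{eq:S} holds with some $\alpha$, as required.
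\end{IEEEproof}

In the next lemma, the links imitate the receiver's own motion and so hide it. The use of two indistinguishable opposite signals comes from optimal recovery \cite{micchelli}. Passing energy between successive time windows comes from necessity proofs for small-gain conditions \cite{khammash,shamma}.

\begin{myLem}\label{lem:hide}
Let $q_1,\dots,q_N\in\cQ$ be not all zero, and let $q_0=0$. Let the numbers $\nu_{ij}$ satisfy $\nu_{ij}^2Q_1(q_i)\le Q_3(q_j)$ for $j\in\I_i$. Suppose that either
\begin{enumerate}
\item[(a)] all $\nu_{ij}=1$, or
\item[(b)] $\sum_{j\in\I_i}\nu_{ij}=|\I_i|$ for all $i$, and $K$ uses only the sums $\sum_{j\in\I_i}e_{ij}$.
\end{enumerate}
Then $\gamma(K)^2\ge\sum_iQ_3(q_i)\big/\sum_iQ_2(q_i)$.
\end{myLem}
\begin{IEEEproof}
Let $q_i^0$ be a multiple of $t_+^3$ with $Q_3(q_i^0)=Q_3(q_i)$, and let $q_i^k=q_i$ for $k\ge1$. Choose $t_*>0$ so that all these signals vanish before $-t_*$. Starting at time zero, form adjacent windows $J_k=[t_k-t_*,t_k+\delta)$, $k=0,\dots,M$.

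We first treat the $r_{ij}$ as external inputs. On $J_k$, with signs $\sigma_i^k=\pm1$, set
\begin{align*}
w_i(t)&=\sigma_i^k(Dq_i^k)(t-t_k),\\
r_{ij}(t)&=\sigma_i^k\nu_{ij}q_i^k(t-t_k)\,\mathbf{1}_{\{t<t_k\}}.
\end{align*}
Both are zero after $J_M$.

Suppose the signs have been chosen before $J_k$. Let $(\bar p,\bar u)$ be the response if all external inputs were zero from the start of $J_k$ onward. For every choice of the new signs,
\begin{equation}\label{eq:hidden}
p_i(t)=\bar p_i(t)+\sigma_i^kq_i^k(t-t_k),\qquad t\in J_k.
\end{equation}
Indeed, the right side solves \eqref{eq:vehicle} with control $\bar u$. Before $t_k$ it changes $e_{ij}$ by $\sigma_i^k(1-\nu_{ij})q_i^k(t-t_k)$, so the controller input is unchanged under (a) or (b). The control therefore equals $\bar u$ before $t_k$, and later controls do not act within $J_k$. Uniqueness gives \eqref{eq:hidden}. By the parallelogram law, each sign can be chosen so that $\|p_i\|_{\mathcal{L}_2(J_k)}^2\ge Q_3(q_i)$.

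It remains to produce these $r_{ij}$ by admissible links. If $q_j=0$, then $r_{ij}=0$ and we take $\Delta_{ij}=0$. Otherwise, for $1\le k\le M$, define
\[
(\Delta_{ij}x)(t)=r_{ij}(t)\,\frac{\int_{J_{k-1}}xp_j}{\int_{J_{k-1}}p_j^2},\qquad t\in J_k,
\]
and let the output be zero at all other times. This map is linear and causal. It sends $p_j$ to $r_{ij}$, since $r_{ij}=0$ on $J_0$. Moreover,
\[
\int_{J_k}r_{ij}^2=\nu_{ij}^2Q_1(q_i)\le Q_3(q_j)\le\int_{J_{k-1}}p_j^2.
\]
By Cauchy--Schwarz, the output energy on $J_k$ is at most the input energy on $J_{k-1}$. The link is thus admissible, and the constructed trajectory is the closed-loop response.

Finally, $\|Y\|^2\ge(M+1)\sum_iQ_3(q_i)$, while $\|W\|^2=\sum_iQ_2(q_i^0)+M\sum_iQ_2(q_i)$. Let $M\to\infty$.
\end{IEEEproof}

\begin{myTheo}\label{th:lower}
For the platoon \eqref{eq:vehicle}--\eqref{eq:error} with $\delta>0$, every controller has robust gain $\gamma(K)\ge\Gamma$. Moreover,
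\begin{equation}\label{eq:law}
\frac{\delta^3}{16(\delta+\tau)}\,\frac1{\sqrt\mu}\ \le\ \Gamma\ \le\ \frac{2\delta^2}{3\sqrt3}\,\frac1{\sqrt\mu}.
\end{equation}
\end{myTheo}
\begin{IEEEproof}
Lemmas~\ref{lem:model} and~\ref{lem:single} give \eqref{eq:law}. Let $(E,X)$ solve \eqref{eq:Gamma}. For $\eta>0$ put $X_i'=X_i+\eta$, $E_i'=E_i+\eta c_-^4/2$ and $E_0'=0$. Superadditivity and Lemma~\ref{lem:single} give
\[
\Psi(E_j',X_i')\ge\Psi(E_j,X_i)+\eta c_-^4>E_i',\qquad j\in\I_i.
\]
By Lemma~\ref{lem:attain}, there are $q_i$ with $Q_3(q_i)=E_i'$, $Q_2(q_i)\le X_i'$ and $Q_1(q_i)\le\min_{j\in\I_i}E_j'$. Lemma~\ref{lem:hide}(a) yields $\gamma(K)^2\ge\sum_iE_i'/\sum_iX_i'$. Let $\eta\to0$.
\end{IEEEproof}

Theorem~\ref{th:synthesis} will show that $\gamma^*=\Gamma$. The first corollary shows that the upper constant in \eqref{eq:law} cannot be improved.

\begin{myCor}\label{cor:bd}
For the BD topology with fixed $\delta,\tau>0$,
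\[
\Gamma=\Big(\frac{16}{9\pi^2}+o(1)\Big)\delta^2N^2\qquad\text{as }N\to\infty.
\]
\end{myCor}
\begin{IEEEproof}
We use the sharp inequality \cite[Theorem~256]{hlp}
\begin{equation}\label{eq:hlp}
\int_0^1\phi^4\le\frac{64}{3\pi^4}\int_0^1\phi'^4\qquad\text{if }\phi(0)=0.
\end{equation}
Given $g$, linearly interpolate the sums $\sum_{k\le i}(g_k-g_{k-1})_+\ge g_i$, and extend the result as a constant to $[N,N+1]$. This function is nondecreasing. After rescaling, \eqref{eq:hlp} gives $\mu\ge3\pi^4/(64(N+1)^4)$. By \eqref{eq:law}, $\Gamma\le16\delta^2(N+1)^2/(9\pi^2)$.

For the reverse bound, insert $q(t)=e^{\varepsilon t/\sqrt2}\cos(\varepsilon t/\sqrt2)$ in \eqref{eq:S}. As $\varepsilon\to0$,
\[
Q_1=\frac{3}{4\sqrt2\,\varepsilon},\qquad Q_2\sim\frac{\varepsilon^3}{4\sqrt2},\qquad Q_3-Q_1\to\delta,
\]
so $(Q_3^{1/4}-Q_1^{1/4})/Q_2^{1/4}\to c_+$. The ratio $Q_2/Q_1$ tends to zero continuously. Hence, for each $c\in(0,c_+)$, we have $\Psi(A,X)\ge\Psi_c(A,X)$ whenever $X/A$ is small enough.

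Choose $\phi\in C^1[0,1]$ with $\phi(0)=0$ and $\phi'>0$ that is nearly extremal in \eqref{eq:hlp}, and let $g_i=\phi(i/N)$. Then $(g_i-g_{i-1})/g_{i-1}\le C/(i-1)$ for $i\ge2$, uniformly in $N$. Put $E_i=g_i^4$. Put $X_i=(g_i-g_{i-1})^4/c^4$ for $i>i_0$, and use $c_-$ in place of $c$ for $i\le i_0$. For a large fixed $i_0$, all edge constraints in \eqref{eq:Gamma} hold. Thus
\[
\Gamma^2\ge\frac{\sum_iE_i}{\sum_iX_i}=(1+o(1))\,c^4N^4\frac{\int\phi^4}{\int\phi'^4}.
\]
Let $c\to c_+$ and let $\phi$ approach equality in \eqref{eq:hlp}.
\end{IEEEproof}

\begin{myCor}\label{cor:sum}
Let $\delta>0$. If $K$ uses only the unweighted sums $\sum_{j\in\I_i}e_{ij}$, then its robust gain satisfies $\gamma(K)\ge c_-^2/\lambda_{\min}^2$.
\end{myCor}
\begin{IEEEproof}
Let $f\ge0$ be an eigenvector of $\mathcal{L}+\mathcal{P}$ for $\lambda_{\min}$, and set $f_0=0$. The mean of $f$ over $\I_i$ is $\bar f_i=(1-\lambda_{\min}/|\I_i|)f_i$. If $f_i=0$, take $q_i=0$. Otherwise choose a cubic \eqref{eq:cubic} with $Q_1=\bar f_i^2$ and $Q_3=f_i^2$. By \eqref{eq:cubicbound},
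\[
c_-Q_2(q_i)^{1/4}\le f_i^{1/2}-\bar f_i^{1/2}\le\lambda_{\min}f_i^{1/2}.
\]
Apply Lemma~\ref{lem:hide}(b) with $\nu_{ij}=f_j/\bar f_i$ if $\bar f_i>0$, and $\nu_{ij}=1$ otherwise.
\end{IEEEproof}

\section{Distributed $\Hinf$ Controller Synthesis}\label{sec:synthesis}

\subsection{Decoupling of Platoon Dynamics}

Non-identical controllers and uncertain links prevent a spectral decomposition. Its role is taken by the multipliers of \eqref{eq:Gamma}. We call $\theta_{ij}$ \emph{weights} if they are nonnegative, vanish for $j\notin\I_i$, and satisfy $\sum_{j\in\I_i}\theta_{ij}=1$.

\begin{myLem}\label{lem:decouple}
Let $\cS'\subseteq(0,\infty)^2$ be nonempty and convex, and let $\gamma$ exceed the value of $\Gamma$ defined with $\cS'$. Then there are weights $\theta_{ij}$, pairs $(\alpha_i,\beta_i)\in\cS'$ and numbers $m_i\ge1$ such that, for $j=1,\dots,N$,
\begin{equation}\label{eq:flow}
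m_j\ge1+\sum_im_i\alpha_i\theta_{ij},\qquad m_j\beta_j\le\gamma^2.
\end{equation}
Consequently, if $E,X\ge0$, $E_0=0$, $\eta\ge0$ and
\begin{equation}\label{eq:local}
E_i\le(1+\eta)\Big(\alpha_i\sum_j\theta_{ij}E_j+\beta_iX_i\Big)\quad\text{for all }i,
\end{equation}
then $(1-\eta\max_im_i)\sum_iE_i\le(1+\eta)\gamma^2\sum_iX_i$.
\end{myLem}
\begin{IEEEproof}
Let $\mathcal{C}$ be the convex cone of linear forms in $(E,X)\in\mathbb{R}^{2N}$ generated by the coordinates and by
\[
\alpha E_j+\beta X_i-E_i,\qquad j\in\I_i,\ (\alpha,\beta)\in\cS'.
\]
Its dual cone $\mathcal{C}^*$ consists of the nonnegative pairs that satisfy the edge constraints in \eqref{eq:Gamma}. On $\mathcal{C}^*$, $X=0$ forces $E=0$ by Assumption~\ref{as:tree}. Therefore the form $\gamma^2\sum_iX_i-\sum_iE_i$ is strictly positive on $\mathcal{C}^*\setminus\{0\}$. By compactness, it lies in the interior of $\mathcal{C}^{**}$, which is the closure of $\mathcal{C}$. In finite dimension a convex set contains the interior of its closure, so the form lies in $\mathcal{C}$.

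The form is thus a finite sum of terms $n_k(\alpha^kE_{j_k}+\beta^kX_{i_k}-E_{i_k})$ with $n_k>0$, plus nonnegative multiples of coordinates. Put $m_i=\sum_{k:i_k=i}n_k$. Comparing coefficients gives
\[
m_j\ge1+\sum_{k:j_k=j}n_k\alpha^k,\qquad\sum_{k:i_k=j}n_k\beta^k\le\gamma^2.
\]
Let $(\alpha_i,\beta_i)=m_i^{-1}\sum_{k:i_k=i}n_k(\alpha^k,\beta^k)$, which lies in $\cS'$. Let
\[
\theta_{ij}=\frac1{m_i\alpha_i}\sum_{k:(i_k,j_k)=(i,j)}n_k\alpha^k.
\]
Then \eqref{eq:flow} holds. For the last claim, multiply \eqref{eq:local} by $m_i$, sum over $i$ and use \eqref{eq:flow}.
\end{IEEEproof}

\subsection{Synthesis of Optimal Distributed Controllers}

Each pair in $\cS$ can be realized, up to an arbitrarily small loss, by a controller for one vehicle. We use Leech's factorization theorem, in which $M_\varphi$ denotes multiplication by $\varphi$ on $\mathcal{H}_2$.

\begin{myLem}\label{lem:leech}\cite{leech}
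Let $\varphi_0,\varphi_1,\varphi_2\in\Hinf$. Suppose that $\|M_{\varphi_0}^*x\|^2\le\|M_{\varphi_1}^*x\|^2+\|M_{\varphi_2}^*x\|^2$ for all $x\in\mathcal{H}_2$. Then $\varphi_0=\varphi_1f_1+\varphi_2f_2$ for some $f_1,f_2\in\Hinf$ with $|f_1|^2+|f_2|^2\le1$.
\end{myLem}

\begin{myLem}\label{lem:filter}
Let $(\alpha,\beta)\in\cS$ and $\eta>0$. There is a real filter $F\in\Hinf$ such that $DF$ and $G=(1-e^{-\delta s}F)/D$ belong to $\Hinf$, and
\begin{equation}\label{eq:FG}
|F|^2/\alpha+|G|^2/\beta\le1+\eta.
\end{equation}
\end{myLem}
\begin{IEEEproof}
Take $\varphi_0=(s+1)^{-3}$, $\varphi_1=\sqrt\alpha\,e^{-\delta s}\varphi_0$ and $\varphi_2=\sqrt\beta\,D\varphi_0$. Identify $\mathcal{H}_2$ with $\mathcal{L}_2(0,\infty)$ and reverse time by $t\mapsto\delta-t$. Each $M_{\varphi_k}^*$ becomes the causal filter $\varphi_k$ acting on $\mathcal{L}_2(-\infty,\delta)$. With $q=\varphi_0x\in H^3(-\infty,\delta)$, the hypothesis of Lemma~\ref{lem:leech} is exactly \eqref{eq:S}. Hence $F_0=\sqrt\alpha f_1$ and $G_0=\sqrt\beta f_2$ satisfy
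\[
e^{-\delta s}F_0+DG_0=1,\qquad|F_0|^2/\alpha+|G_0|^2/\beta\le1.
\]
Averaging each $f_k(s)$ with $\overline{f_k(\bar s)}$ makes these filters real.

To make $DF$ bounded, consider
\[
R(s)=\frac{1+(3+a)s}{(1+s)^3(1+as)},\qquad a>0.
\]
It has relative degree three and satisfies $|R|\le1+3/a$. Since $1-R$ has a double zero at the origin, $C_a=\|(1-R)/s^2\|_{\Hinf}$ is finite. Set $F(s)=F_0(s)R(\zeta s)$ with $\zeta>0$. Then $DF\in\Hinf$ and
\[
G-G_0=e^{-\delta s}F_0\,\frac{1-R(\zeta s)}{D},
\]
which lies in $\Hinf$ with norm at most $\sqrt\alpha\,\zeta^2C_a$. Choose $a$ large and then $\zeta$ small.
\end{IEEEproof}

Given weights and filters $F_i$, consider the decentralized law
\begin{equation}\label{eq:controller}
u_i=-DF_i\sum_{j\in\I_i}\theta_{ij}e_{ij}+e^{-\delta s}F_iu_i.
\end{equation}
It has the internal model form of a Smith predictor, and it is well defined because $\delta>0$. Put $\bar r_i=\sum_j\theta_{ij}r_{ij}$ and $G_i=(1-e^{-\delta s}F_i)/D$. Substituting \eqref{eq:vehicle} in \eqref{eq:controller} gives
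\begin{equation}\label{eq:closed}
u_i=DF_i\bar r_i-F_iw_i,\qquad p_i=e^{-\delta s}F_i\bar r_i+G_iw_i.
\end{equation}

\begin{myTheo}\label{th:synthesis}
For the platoon \eqref{eq:vehicle}--\eqref{eq:error} with $\delta>0$ and any $\gamma_d>\Gamma$, some decentralized linear time-invariant controller \eqref{eq:controller} has robust gain less than $\gamma_d$. Consequently,
\[
\gamma^*=\Gamma,
\]
and \eqref{eq:law} and Corollary~\ref{cor:bd} hold for $\gamma^*$.
\end{myTheo}
\begin{IEEEproof}
Fix $\gamma\in(\Gamma,\gamma_d)$ and apply Lemma~\ref{lem:decouple} with $\cS'=\cS$. Obtain $F_i$ from Lemma~\ref{lem:filter} for $(\alpha_i,\beta_i)$. By \eqref{eq:FG}, \eqref{eq:closed}, Cauchy--Schwarz in the frequency domain, and causality,
\[
\|p_i\|_T^2\le(1+\eta)\big(\alpha_i\|\bar r_i\|_T^2+\beta_i\|w_i\|_T^2\big).
\]
For admissible links, convexity gives $\|\bar r_i\|_T^2\le\sum_j\theta_{ij}\|p_j\|_T^2$. Hence the finite numbers $E_i=\|p_i\|_T^2$ and $X_i=\|w_i\|_T^2$ satisfy \eqref{eq:local}. Letting $T\to\infty$, we obtain, for small $\eta$,
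\[
\gamma(K)^2\le\frac{(1+\eta)\gamma^2}{1-\eta\max_im_i}<\gamma_d^2.
\]
Theorem~\ref{th:lower} gives the reverse inequality $\gamma^*\ge\Gamma$.
\end{IEEEproof}

\begin{myRem}
The design has three steps. The set $\cS$ is found from one vehicle. The multipliers of \eqref{eq:Gamma} then give each follower its weights and a specification $(\alpha_i,\beta_i)$. Finally, each follower solves the scalar problem \eqref{eq:FG}. The proofs of Theorems~\ref{th:lower} and~\ref{th:synthesis} never use symmetry of the graph, so they also cover directed topologies in which the leader reaches every follower.
\end{myRem}

\subsection{Bounded Static Gains and Time-varying Delays}

The filters of Theorem~\ref{th:synthesis} may be irrational and may have large high-frequency gain. Simple controllers reach the same order in $\mu$, by the following consequence of the decoupling.

\begin{myLem}\label{lem:simple}
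Let $c>0$ and $\gamma_d>c^2/\sqrt\mu$. There are weights $\theta_{ij}$ and numbers $\rho_i\in(0,1)$ with the following property. If $f,x\ge0$, $f_0=0$ and
\begin{equation}\label{eq:simple}
f_i\le\frac1{1-\rho_i}\sum_j\theta_{ij}f_j+\frac{c^2}{\rho_i}x_i\quad\text{for all }i,
\end{equation}
then $\sum_if_i^2\le\gamma_d^2\sum_ix_i^2$.
\end{myLem}
\begin{IEEEproof}
Apply Lemma~\ref{lem:decouple} with $\cS'=\cS_c$. Choose $\rho_i$ with $\alpha_i\ge(1-\rho_i)^{-3}$ and $\beta_i\ge c^4\rho_i^{-3}$. Square \eqref{eq:simple}, using $(y+z)^2\le y^2/(1-\rho_i)+z^2/\rho_i$ and convexity. This gives \eqref{eq:local} with $E_i=f_i^2$, $X_i=x_i^2$ and $\eta=0$.
\end{IEEEproof}

If the links are ideal or have constant delays, $\dot e_{ij}$ and $\ddot e_{ij}$ are the received relative velocity and acceleration. The static law of \cite{zheng}, with non-identical gains, can then be used.

\begin{myTheo}\label{th:static}
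Let $\delta\ge0$, $\kappa>0$, $2\kappa\delta\le1$ and $\gamma_d>4/(\kappa^2\sqrt\mu)$. There are weights $\theta_{ij}$ and numbers $\varepsilon_i\in(0,\kappa/2)$ such that
\begin{equation}\label{eq:static}
u_i=-\kappa\sum_{j\in\I_i}\theta_{ij}\big[\varepsilon_ie_{ij}+(1+\tau\varepsilon_i)\dot e_{ij}+\tau\ddot e_{ij}\big]
\end{equation}
makes the platoon exponentially stable with $\|Y\|\le\gamma_d\|W\|$, for ideal links and for all constant link delays.
\end{myTheo}
\begin{IEEEproof}
Apply Lemma~\ref{lem:simple} with $c^2=4/\kappa^2$, and set $\varepsilon_i=\kappa\rho_i/2$. The feedback polynomial in \eqref{eq:static} is $\kappa(\tau s+1)(s+\varepsilon_i)$. Therefore
\[
p_i=\frac{\kappa e^{-\delta s}}{\chi_i}\bar r_i+\frac{w_i}{(\tau s+1)(s+\varepsilon_i)\chi_i},
\]
where $\chi_i(s)=s+\kappa e^{-\delta s}-\varepsilon_is/(s+\varepsilon_i)$.

Since $\kappa\delta<\pi/2$, the function $s+\kappa e^{-\delta s}$ has no zero in the closed right half-plane. At frequency $\omega$ its squared modulus is $\kappa^2+\omega^2-2\kappa\omega\sin\delta\omega\ge\kappa^2$. The maximum principle for its reciprocal then gives $|\chi_i|\ge\kappa-\varepsilon_i$ throughout that half-plane. The two transfer functions above thus have $\Hinf$ norms at most
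\[
\frac\kappa{\kappa-\varepsilon_i}\le\frac1{1-\rho_i}\quad\text{and}\quad\frac1{\varepsilon_i(\kappa-\varepsilon_i)}\le\frac{4}{\kappa^2\rho_i}.
\]
So $f_i=\|p_i\|_T$ and $x_i=\|w_i\|_T$ satisfy \eqref{eq:simple}, which proves the gain bound.

If $p_i=z_ie^{st}$ is a free mode with $\operatorname{Re}s\ge0$, then $f_i=|z_i|$ satisfies \eqref{eq:simple} with $x=0$. Hence $z=0$. The closed loop is a linear retarded system, so it is exponentially stable.
\end{IEEEproof}

Time-varying delays, including holding the last received packet, can increase energy but cannot increase amplitude. We therefore also consider links
\begin{equation}\label{eq:tv}
r_{ij}(t)=p_j(t-\vartheta_{ij}(t)),
\end{equation}
where $\vartheta_{ij}\ge0$ is measurable, with no bound on its size or rate. The \emph{peak gain} of a controller is the least $\gamma$ such that
\[
\sum_i\|p_i\|_{\mathcal{L}_\infty}^2\le\gamma^2\sum_i\|w_i\|_{\mathcal{L}_\infty}^2
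\]
for all bounded disturbances and all links \eqref{eq:tv}. Let $\gamma^*_{\rm pk}$ be its infimum over all controllers. The next theorem shows that delays alone produce the 4-Laplacian.

\begin{myTheo}\label{th:peak}
For the platoon \eqref{eq:vehicle}--\eqref{eq:error} with $\delta>0$ and links \eqref{eq:tv},
\[
\frac{\delta^3}{6(\delta+\tau)}\,\frac1{\sqrt\mu}\le\gamma^*_{\rm pk}\le\frac{2\delta^2}{\sqrt\mu}.
\]
\end{myTheo}
\begin{IEEEproof}
\emph{Upper bound.} Let $\zeta>0$ and $\ell=\delta+3\zeta$. In \eqref{eq:controller}, use
\[
F_i(s)=\frac1{(1+\zeta s)^3}\Big(1+\frac{\ell s}{1+s/\varepsilon_i}\Big).
\]
The function $V=e^{-\delta s}(1+\zeta s)^{-3}$ is the Laplace transform of the law of a random variable $Z\ge0$ with $\mathbb{E}Z=\ell$ and $\mathbb{E}Z^2\le2\ell^2$. Direct calculation gives
\begin{align*}
e^{-\delta s}F_i&=V\Big(1+\varepsilon_i\ell-\frac{\varepsilon_i\ell}{1+s/\varepsilon_i}\Big),\\
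(\tau s+1)G_i&=\ell\,\frac{1-V}s-\frac{V-1+\ell s}{s^2}+\frac{\ell V/\varepsilon_i}{1+s/\varepsilon_i}.
\end{align*}
The impulse responses of $(1-V)/s$ and $(V-1+\ell s)/s^2$ are $\Pr(Z>t)$ and $\mathbb{E}(Z-t)_+$. Their integrals are $\ell$ and $\mathbb{E}Z^2/2$. Hence the $\mathcal{L}_\infty$ gains of $e^{-\delta s}F_i$ and $G_i$ are at most $1+2\varepsilon_i\ell$ and $2\ell^2+\ell/\varepsilon_i$.

Apply Lemma~\ref{lem:simple} with $c^2=2\ell^2$ and choose $\varepsilon_i\ell=\rho_i/(2-2\rho_i)$. The two bounds become $1/(1-\rho_i)$ and $2\ell^2/\rho_i$. By \eqref{eq:closed}, the peaks of $p_i$ and $w_i$ on $[0,T]$ satisfy \eqref{eq:simple}. Thus $\gamma^*_{\rm pk}\le2\ell^2/\sqrt\mu$. Let $\zeta\to0$.

\emph{Lower bound.} Consider a controller with finite peak gain. Let $g$ minimize \eqref{eq:mu}, let $c^2=\delta^3/(6(\delta+\tau))$, and put $x_i=(|\nabla g|_i/c+\eta)^2$ with $\eta>0$. We use an infinite sequence of adjacent windows, as in Lemma~\ref{lem:hide}, whose lengths may now vary.

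At the start of a window, the past values of $p_j$ fill an interval. Denote its midpoint by $o_j$ and its half-length by $z_j$, so that $o_0=z_0=0$. Choose a cubic \eqref{eq:cubic} with $q_i(0)=\min_{j\in\I_i}z_j$ and $\sup|Dq_i|=6k(B+\tau)=x_i$. Since $B^{3/2}-b^{3/2}\ge\delta\sqrt B$,
\begin{equation}\label{eq:peakstep}
\sqrt{q_i(\delta)}\ge\min_{j\in\I_i}\sqrt{z_j}+c\sqrt{x_i}.
\end{equation}
Let the window end at $t_k+\delta$ and be long enough to contain all the shifted cubics. On it, apply $w_i=\sigma_i(Dq_i)(t-t_k)$ and
\[
r_{ij}(t)=o_j+\sigma_iq_i(t-t_k)\mathbf{1}_{\{t<t_k\}}.
\]
Every such value was taken by $p_j$ before the window. Selecting the first time at which it was taken defines a measurable delay in \eqref{eq:tv}.

As in \eqref{eq:hidden}, the window ends with $p_i=\bar p_i+\sigma_iq_i(\delta)$, where $\bar p_i$ does not depend on the signs. Choose $\sigma_i$ so that this value is at distance at least $q_i(\delta)$ from $o_i$. The new half-length is then at least $(z_i+q_i(\delta))/2$.

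We have $|w_i|\le x_i$ at all times, so the half-lengths increase to finite limits, again denoted by $z_i$. By \eqref{eq:peakstep}, these limits satisfy
\[
\sqrt{z_i}\ge\min_{j\in\I_i}\sqrt{z_j}+|\nabla g|_i+c\eta.
\]
Moving repeatedly to a minimizing neighbor strictly decreases $z$, and so leads to the leader. Summing along that path gives $\sqrt{z_i}\ge g_i$. Since $\|p_i\|_{\mathcal{L}_\infty}\ge z_i$, the squared peak gain is at least $\sum_ig_i^4/\sum_ix_i^2$. This tends to $c^4/\mu$ as $\eta\to0$.
\end{IEEEproof}

\subsection{Selection of Communication Topology}

By Theorems~\ref{th:lower} and~\ref{th:synthesis}, maximizing $\mu$ minimizes $\gamma^*$ up to a factor that depends only on $\tau/\delta$. We say that a topology has \emph{range} $h$, for an integer $h\ge1$, if linked followers satisfy $|i-j|\le h$.

\begin{myTheo}\label{th:topology}
Under Assumption~\ref{as:tree}, the following hold.
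\begin{enumerate}
\item Every undirected topology satisfies
\[
\lambda_{\min}^2/(8d_{\max}^2)\le\mu\le\lambda_{\min}.
\]
\item Let $1\le\Omega\le N$ and $n=N/\Omega$. Every topology of range $h$ with at most $\Omega$ pinned followers satisfies
\[
1/\mu\ge\max\big\{n,\ \tfrac12(n/(8h))^4\big\}.
\]
\item One such topology, made of $\Omega$ mini-platoons and only $N$ links in total, satisfies
\[
1/\mu\le8\max\big\{2n,\ (n/h+1)^4\big\}.
\]
\end{enumerate}
Hence, for fixed $\delta,\tau>0$, the least $\gamma^*$ over these topologies has the order $\sqrt n+(n/h)^2$, uniformly in $N$, $\Omega$ and $h$.
\end{myTheo}
\begin{IEEEproof}
1) Sums over edges include the leader links. Let $f\ge0$ be an eigenvector for $\lambda_{\min}$, and put $g_i=\sqrt{f_i}$. Then
\[
\sum_i|\nabla g|_i^4\le\sum_{\rm edges}(g_i-g_j)^4\le\sum_{\rm edges}(f_i-f_j)^2=\lambda_{\min}\sum_ig_i^4.
\]
Conversely, let $g$ minimize \eqref{eq:mu} with $\sum_ig_i^4=1$. The Rayleigh quotient of the vector $(g_i^2)$ and Cauchy--Schwarz give
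\[
\lambda_{\min}^2\le\sum_{\rm edges}(g_i-g_j)^4\sum_{\rm edges}(g_i+g_j)^4\le d_{\max}\mu\cdot8d_{\max}.
\]

2) Taking $g_i=1$ for all followers gives $\mu\le1/n$. This proves the claim when $n<4$. For $n\ge4$, let $g_i$ be the least value of $|i-k|$ over pinned $k$. Then $|\nabla g|_i\le h$. At most $\Omega(n/4+1)\le N/2$ followers have $g_i<n/8$. Thus $\mu\le2(8h/n)^4$.

3) Split the followers into $\Omega$ consecutive blocks whose sizes differ by at most one. Number a block $1,\dots,m$, where $m\le\lceil n\rceil\le2n$. Pin its first vehicle, and link each $i\ge2$ to $\max\{1,i-h\}$. The block is a hub with legs of length at most $\ell=n/h+1$. For every $g$, the value $g_i$ is at most $|\nabla g|_1$ plus the sum of $|\nabla g|_k$ over the leg containing $i$. H\"older's inequality gives
\[
\sum_{i=1}^mg_i^4\le8m|\nabla g|_1^4+8\ell^4\sum_{k=2}^m|\nabla g|_k^4.
\]
Sum this over the blocks.
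\end{IEEEproof}

\begin{myRem}
Mini-platoons were suggested in \cite{zheng} as a compromise. In the present model they are order-optimal. Increasing the range improves the gain quadratically until $h$ is about $n^{3/4}$. Beyond that point, only more leader links can improve its order.
\end{myRem}

\section{Analytical Examples}\label{sec:examples}

\subsection{Scaling Trend of the Optimal Gain}

Table~\ref{tab:orders} lists four cases. The first follows from Corollary~\ref{cor:bd}. In the $h$-neighbor topology, all followers with $|i-j|\le h$ are linked and only the first is pinned. It contains the tree of Theorem~\ref{th:topology} with $\Omega=1$, and adding links cannot decrease $\mu$. If all followers are pinned, then $|\nabla g|_i=g_i$ and $\mu=1$.

For a complete binary tree pinned at its root, let $n_k$ be the depth of vertex $k$. H\"older's inequality along the path from $i$ to the root gives $g_i^4\le C\sum_k2^{n_k}|\nabla g|_k^4$, with $C$ absolute. Vertex $k$ lies on at most $N2^{-n_k}$ such paths, so $N\le1/\mu\le CN$.

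\begin{table}[t]
\centering
\caption{Orders of $\mu$ and $\gamma^*$ for fixed $\delta,\tau>0$}
\label{tab:orders}
\begin{tabular}{lcc}
\toprule
Topology&$\mu$&$\gamma^*$\\
\midrule
BD&$N^{-4}$&$N^2$\\
$h$-neighbor&$\min\{N^{-1},(h/N)^4\}$&$\sqrt N+(N/h)^2$\\
Binary tree&$N^{-1}$&$\sqrt N$\\
All pinned&$1$&$1$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Ranking of Topologies by $\lambda_{\min}$}

Let $N=k^{10}+1$, and compare two trees, each with $N$ links and one pinned follower.

The first is a pinned hub with $k^5$ legs of length $k^5$. The argument of Theorem~\ref{th:topology}(3), with squares in place of fourth powers, gives $\lambda_{\min}\ge1/(2N)$. Taking $g$ to be the distance from the hub gives $\mu\le5/(N-1)^2$. So $\gamma^*$ is at least of order $N$.

The second is a path of $b=k^2$ followers pinned at one end, with all other followers attached to its other end. Using the distance from the leader, capped at $b$, in the Rayleigh quotient gives $\lambda_{\min}\le1/(b(N-b))$. H\"older's inequality along paths gives $1/\mu\le N(b+1)^3$. So $\gamma^*=\mathcal{O}(N^{4/5})$.

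Thus $\lambda_{\min}$ favors the first tree by a factor of order at least $N^{1/5}$, although its optimal gain is worse by a factor of order at least $N^{1/5}$.

\subsection{Comparison with Ideal Links}

On the BD topology, the link uncertainty costs little. Take ideal links and any decentralized controller that maps zero errors to zero input. We use a finite-propagation argument like that of \cite{farnam}. Let $w_i=1$ on $[0,i\delta]$ and zero afterwards. Let $q(t)=t^2/2+\mathcal{O}(t)$ be the step response of $1/D$.

All followers $i\ge k$ have $p_i=q$ on $[0,k\delta]$. For $k=1$ this follows from the actuator delay. If it holds for $k$, followers $i\ge k+1$ measure zero until $k\delta$, and their controls have no effect before $(k+1)\delta$. Hence
\[
\|Y\|^2\ge(1+o(1))\frac{\delta^5N^6}{120},\qquad\|W\|^2\sim\frac{\delta N^2}2.
\]
The gain is therefore at least $(1+o(1))\delta^2N^2/\sqrt{60}$. By Corollary~\ref{cor:bd}, robustness to all admissible links raises the best decentralized gain by an asymptotic factor of at most $16\sqrt{60}/(9\pi^2)<1.4$.

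\section{Conclusion}\label{sec:conclusion}

For vehicles with an actuator delay, relative position measurements and unknown links of gain at most one, the optimal robust gain is given exactly by the convex program \eqref{eq:Gamma}. Non-identical decentralized linear controllers approach it. Its order on every topology is $\mu^{-1/2}$, which makes the pinned 4-Laplacian eigenvalue the appropriate objective for topology selection in this model.

Our lower bounds allow the links to be arbitrarily late. The optimum on a general graph with bounded link delays, time stamps or separately transmitted velocities is not determined here. It would also be useful to add constraints on the spacing between consecutive vehicles, since a small tracking gain does not by itself exclude collisions.

\begin{thebibliography}{99}

\bibitem{zheng} Y. Zheng, S. E. Li, K. Li, and W. Ren, ``Platooning of connected vehicles with undirected topologies: Robustness analysis and distributed H-infinity controller synthesis,'' \emph{IEEE Trans. Intell. Transp. Syst.}, vol. 19, 2018; arXiv:1611.01412.

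\bibitem{seiler} P. Seiler, A. Pant, and K. Hedrick, ``Disturbance propagation in vehicle strings,'' \emph{IEEE Trans. Autom. Control}, vol. 49, 2004.

\bibitem{hao} H. Hao and P. Barooah, ``Stability and robustness of large platoons of vehicles with double-integrator models and nearest neighbor interaction,'' \emph{Int. J. Robust Nonlinear Control}, vol. 23, 2013.

\bibitem{herman} I. Herman, S. Knorn, and A. Ahl\'en, ``Disturbance scaling in bidirectional vehicle platoons with different asymmetry in position and velocity coupling,'' \emph{Automatica}, vol. 82, 2017.

\bibitem{pates} R. Pates, ``Exploiting heterogeneity in the decentralised control of platoons,'' arXiv:2406.07271, 2024.

\bibitem{farnam} A. Farnam and A. Sarlette, ``Towards a comprehensive impossibility result for string stability,'' arXiv:1804.04858, 2018.

\bibitem{pirani} M. Pirani, H. Sandberg, and K. H. Johansson, ``A graph-theoretic approach to the $\Hinf$ performance of dynamical systems on directed and undirected networks,'' arXiv:1804.10483, 2018.

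\bibitem{munz} U. M\"unz, A. Papachristodoulou, and F. Allg\"ower, ``Delay robustness in consensus problems,'' \emph{Automatica}, vol. 46, 2010.

\bibitem{langbort} C. Langbort, R. S. Chandra, and R. D'Andrea, ``Distributed control design for systems interconnected over an arbitrary graph,'' \emph{IEEE Trans. Autom. Control}, vol. 49, 2004.

\bibitem{ploeg} J. Ploeg, D. P. Shukla, N. van de Wouw, and H. Nijmeijer, ``Controller synthesis for string stability of vehicle platoons,'' \emph{IEEE Trans. Intell. Transp. Syst.}, vol. 15, 2014.

\bibitem{buhler} T. B\"uhler and M. Hein, ``Spectral clustering based on the graph $p$-Laplacian,'' in \emph{Proc. Int. Conf. Machine Learning}, 2009.

\bibitem{bobkov} S. Bobkov, C. Houdr\'e, and P. Tetali, ``$\lambda_\infty$, vertex isoperimetry and concentration,'' \emph{Combinatorica}, vol. 20, 2000.

\bibitem{brickman} L. Brickman, ``On the field of values of a matrix,'' \emph{Proc. Amer. Math. Soc.}, vol. 12, 1961.

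\bibitem{micchelli} C. A. Micchelli and T. J. Rivlin, ``A survey of optimal recovery,'' in \emph{Optimal Estimation in Approximation Theory}. Plenum, 1977.

\bibitem{khammash} M. Khammash and J. B. Pearson, ``Performance robustness of discrete-time systems with structured uncertainty,'' \emph{IEEE Trans. Autom. Control}, vol. 36, 1991.

\bibitem{shamma} J. S. Shamma, ``Robust stability with time-varying structured uncertainty,'' \emph{IEEE Trans. Autom. Control}, vol. 39, 1994.

\bibitem{hlp} G. H. Hardy, J. E. Littlewood, and G. P\'olya, \emph{Inequalities}, 2nd ed. Cambridge Univ. Press, 1952.

\bibitem{leech} R. B. Leech, ``Factorization of analytic functions and operator inequalities,'' \emph{Integral Equations Operator Theory}, vol. 78, 2014.

\end{thebibliography}

\end{document}
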